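\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{The Value of Node Selection in Stochastic Configuration Machines:\\
A Sharp Logarithmic Law for Sine Nodes with Bounded Hidden Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic configuration solvers, such as the Physics-Informed Stochastic Configuration Machine (PI-SCM), draw $T$ random candidates for each of $L$ hidden nodes and keep the best one. We determine how much such selection can improve approximation by sine nodes on a cube in dimension $n\ge2$, when the hidden weights are uniform in a fixed bounded range. Let $k=\min\{L,1+\log T/\log L\}$. With high probability, every network built from any $L$ of the candidates is a polynomial of degree $O((Lk^{n-1})^{1/n})$, up to a relative error superexponentially small in that degree. This holds for all selection rules and all output weights at once. Up to this remainder, selection is therefore worth at most a factor $O(k^{n-1})$ in width, which is a constant for polynomially many candidates. An explicit rule attains this factor for targets that depend on one coordinate. For the Bratu benchmark of PI-SCM, the smallest attainable $L^2$ error has exact order $(Lk)^{-3}$ with high probability. It is $L^{-3}$ for polynomially many candidates, as without selection, and even unrestricted sine nodes cannot improve on $L^{-6}$. The upper bounds use the best output weights in exact arithmetic.
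\end{abstract}

\section{Introduction}

Physics-informed neural networks approximate solutions of differential equations by minimizing their residuals \citep{raissi2019}. Randomized networks make this inexpensive by sampling the hidden parameters and fitting only the output weights \citep{dwivedi2020}. Stochastic configuration networks add a selection step, in which each node is chosen from a batch of random candidates \citep{wang2017}. The Physics-Informed Stochastic Configuration Machine (PI-SCM) of \citet{song2026} lets the physical residual make this choice. Its main experiments use sine nodes, a fixed list of sampling ranges, and batches of 10 to 100 candidates, and they report lower errors than unselected networks of the same width.

Two questions remain. First, the convergence theorems for PI-SCM concern the residual on a fixed finite collocation set. They do not say how small the error over the domain can be at a given width. Second, it is unclear how much could be gained from larger batches or from a better selection rule.

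Earlier approximation theory does not settle these questions. Convergence rates are known for unselected features \citep{ming2025,ming2026}. Lower bounds by dimension counting \citep{barron1993,yehudai2019} apply to the span of all candidates, so they allow batches of size $T$ to be worth a factor $T$ in width. Inequalities for exponential sums with arbitrary frequencies \citep{turan1984,chen2016} must allow $L$ collinear frequencies, which can imitate a polynomial of degree $L$. They therefore allow a factor $L^{n-1}$ in dimension $n$. The difficulty is that a selection rule can search for nearly degenerate sets of frequencies and exploit them through large, cancelling output weights. Appendix~\ref{app:related} discusses earlier work in more detail.

We show that the correct factor is $k^{n-1}$, where $k=\min\{L,1+\log T/\log L\}$. The following three results hold with high probability for sine nodes on a cube, with a fixed sampling range.

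1. \textbf{A lower bound for every selection rule.} Every network formed from $L$ of the candidates is extremely close to a polynomial of degree $O((Lk^{n-1})^{1/n})$. Up to a small remainder, its error on each individual target is at least that of the best polynomial of this degree.

2. \textbf{A rule that attains the bound.} Keeping candidates whose weights lie in a thin tube reproduces polynomials in one direction, with degree of the same order. Both the logarithmic dependence on $T$ and the exponent $n-1$ are thus sharp.

3. \textbf{The exact rate on the Bratu benchmark.} For every $T$, the best attainable $L^2$ error has order $(Lk)^{-3}$. Improving the exponent $3$ of unselected nodes by any fixed amount requires $\log T$ to grow like a power of $L$.

\section{Preliminaries and Problem Statement}

\subsection{Network Architecture}

Let $n\ge2$ and $\Omega=[-1,1]^n$. A sine network of width $L$ is a function
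\begin{equation}\label{eq:network}
u_L(x)=\sum_{i=1}^L\beta_i\sin(w_i^\top x+b_i),\qquad w_i\in\R^n,\quad b_i,\beta_i\in\R.
\end{equation}
The output weights $\beta_i$ are unrestricted. For $1\le r\le\infty$, we write $\|\cdot\|_r$ for the $L^r$ norm under the uniform probability measure on $\Omega$, so $\|f-u_L\|_2$ is the root mean square error (RMSE) over the domain. Let $E_N(f)_r$ be the $L^r$ distance from $f$ to the polynomials of total degree at most $N$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $L$ or on the number of candidates.

\subsection{Problem Statement}

Suppose that $LT$ random candidates $(w,b)$ are drawn, in $L\ge2$ batches of size $T\ge1$.

\noindent\textbf{Selection problem.} Determine the order of
\[
\sigma_{L,T}(f)_r=\inf\bigl\{\|f-u_L\|_r:\ u_L\text{ uses at most $L$ of the $LT$ candidates}\bigr\}.
\]
The infimum allows the rule to know $f$, to see all batches in advance, and to take several nodes from one batch. The case $T=1$ is an unselected network. Our answer is stated in terms of
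\begin{equation}\label{eq:k}
k=\min\Bigl\{L,\ 1+\frac{\log T}{\log L}\Bigr\},\qquad N_*=(Lk^{n-1})^{1/n}.
\end{equation}

\section{The Value of Node Selection}

\subsection{A Lower Bound for Every Selection Rule}

The lower bound needs only a bounded density for the hidden weights. Its proof is in Appendix~\ref{app:lower}.

\begin{assumption}\label{as:pool}
The pool consists of $M$ independent weight vectors. Each has a density that is supported in $[-\tau,\tau]^n$ and bounded by $\rho(2\tau)^{-n}$, where $\tau>0$ and $\rho\ge1$.
\end{assumption}

\begin{theorem}\label{thm:ceiling}
Under Assumption~\ref{as:pool}, there is $C=C(n,\rho)$ such that the following holds with probability at least $1-1/M$. For all positive integers $L,N$ with
\begin{equation}\label{eq:N}
N\ge C\tau,\qquad N^n\ge CL\min\Bigl\{L,\ 1+\frac{\log M}{\log(N/\tau)}\Bigr\}^{n-1},
\end{equation}
every network (\ref{eq:network}) with hidden weights from the pool, and with arbitrary biases and output weights, satisfies
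\begin{equation}\label{eq:taylor}
\|u_L-P_N\|_\infty\le\tfrac12(\tau/N)^{N/4}\|u_L\|_1.
\end{equation}
Here $P_N$ is the Taylor polynomial of $u_L$ of degree $N$ at the origin. Consequently, for every $1\le r\le\infty$ and every $f\in L^r(\Omega)$,
\begin{equation}\label{eq:instance}
\|f-u_L\|_r\ge E_N(f)_r-(\tau/N)^{N/4}\|f\|_r.
\end{equation}
\end{theorem}

The proof must control all $L$-element subsets of the pool at once. A union bound shows that a suitable determinant is large on every subset, but this controls only most of the singular values. We show that this is enough to bound half of the output weights, after multiplication by a polynomial in one frequency coordinate. We then repeat the argument on the other half.

\begin{remark}\label{rem:piscm}
Theorem~\ref{thm:ceiling} covers PI-SC-I, PI-SC-II and PI-SC-III with sine nodes, for forward and inverse problems, and it applies to each output component. With the settings of \citet{song2026}, each node is chosen from at most 70 batches, indexed by ten damping factors and the seven ranges $a\times\{1,2,\dots,64\}$. Drawing all these batches in advance gives Assumption~\ref{as:pool} with $M=70LT$, $\tau=64a$ and $\rho=64^n$.
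\end{remark}

\begin{remark}
The constant in Theorem~\ref{thm:ceiling} does not depend on $\tau$. If the range grows as fast as $\tau=L^{1/n}$, then (\ref{eq:N}) still holds with $N$ of order $(L(1+\log M)^{n-1})^{1/n}$.
\end{remark}

\subsection{A Selection Rule That Attains the Bound}

For upper bounds, a single sampling range is enough.

\begin{assumption}\label{as:batch}
The $LT$ candidates are independent and identically distributed. The weight $w$ is uniform on $[-\tau,\tau]^n$. Given $w$, the bias $b$ is uniform on an interval of length at least $2\tau$.
\end{assumption}

Fix an orthonormal basis $v_1,\dots,v_n$ and a number $0<\delta\le1$, and define the tube
\begin{equation}\label{eq:tube}
\mathcal T_\delta=\bigl\{w:\ |v_1^\top w|\le\tau/\sqrt n,\quad |v_j^\top w|\le\delta\tau/\sqrt n\ \text{ for }2\le j\le n\bigr\}.
\end{equation}
The \textbf{tube rule} keeps the first candidate of each batch whose weight lies in $\mathcal T_\delta$. If there is none, it keeps an arbitrary candidate.

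\begin{theorem}\label{thm:sharp}
Under Assumption~\ref{as:batch}, there are constants $c,C$, depending only on $n$ and $\tau$, with the following property. For any $L\ge C$ and $T\ge1$, with probability at least $1-C/L$, both statements below hold for all $1\le r\le\infty$ and all $f\in L^r(\Omega)$.
\begin{enumerate}
\item[(i)] $\sigma_{L,T}(f)_r\ge E_{CN_*}(f)_r-L^{-cN_*}\|f\|_r$.
\item[(ii)] If $f$ depends only on $x_1$, or if $T=1$, then $\sigma_{L,T}(f)_r\le E_{cN_*}(f)_r+L^{-cN_*}\|f\|_r$. This bound is attained with nodes chosen by a tube rule that does not depend on $f$.
\end{enumerate}
The lower bound (i) also holds for any pool satisfying Assumption~\ref{as:pool} with $LT\le M\le70LT$, with constants that depend on $\rho$ as well.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. An unselected network of width $Lk^{n-1}$ has the same $N_*$ as a selected network of width $L$. Thus, up to the remainders, an unselected network of width $CLk^{n-1}$ matches every selection rule on every target. Conversely, on functions of $x_1$, the tube rule matches an unselected network of width $cLk^{n-1}$. For example, Bernstein's estimate $E_N(|x_1|)_\infty\asymp1/N$ gives
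\[
\sigma_{L,T}(|x_1|)_\infty\asymp(Lk^{n-1})^{-1/n}.
\]

\section{Results for the Bratu Benchmark}

\subsection{The Exact Rate}

Let $n=2$ and $\lambda>0$. Let $u$ be continuous on $\Omega$, twice continuously differentiable inside, and a solution of
\begin{equation}\label{eq:bratu}
\Delta u+\lambda e^u=0\ \text{ in }(-1,1)^2,\qquad u=0\ \text{ on }\partial\Omega.
\end{equation}
The benchmark of \citet{song2026} on the unit square becomes the case $\lambda=1/4$ after an affine change of variables. This change halves the weights and shifts the biases, so it preserves both sampling assumptions.

\begin{theorem}\label{thm:bratu}
Let $u$ solve (\ref{eq:bratu}). Under Assumption~\ref{as:batch}, there are constants $c,C$, depending only on $u$ and $\tau$, such that for any $L\ge C$ and $T\ge1$, with probability at least $1-C/L$,
\begin{equation}\label{eq:braturate}
c\,(Lk)^{-3}\le\sigma_{L,T}(u)_2\le C\,(Lk)^{-3}.
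\end{equation}
The upper bound is attained with one node from each batch. The lower bound also holds for the PI-SCM pool of Remark~\ref{rem:piscm}. Moreover, the infimum of $\|u-u_L\|_2$ over all sine networks of width $L$, with arbitrary real parameters, lies between $cL^{-6}$ and $CL^{-6}$.
\end{theorem}

The proof is in Appendix~\ref{app:bratu}. The rate is algebraic because of the corners. There, the boundary condition would force a $C^2$ solution to have $\Delta u=0$, while the equation requires $\Delta u=-\lambda$.

\subsection{Analysis}

Table~\ref{tab:rates} lists special cases of Theorem~\ref{thm:bratu}. With sine nodes, fixed ranges and polynomially many candidates, no change to the supervisory inequality, the correction schedule or the collocation set can give PI-SCM an RMSE of smaller order than $L^{-3}$ on this problem.

\begin{table}[h]
\centering
\caption{Order of the best attainable RMSE for the Bratu equation with $L$ sine nodes.}
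\label{tab:rates}
\smallskip
\begin{tabular}{@{}lc@{}}
\toprule
Candidates per node & RMSE\\
\midrule
$T=1$ (no selection) & $L^{-3}$\\
$T\le L^A$, with $A$ fixed & $L^{-3}$\\
$\log T\asymp L^{\alpha}\log L$, with $0<\alpha\le1$ & $L^{-3-3\alpha}$\\
Arbitrary real hidden parameters & $L^{-6}$\\
\bottomrule
\end{tabular}
\end{table}

For $L=300$ and $T=100$, \citet{song2026} report an unsupervised RMSE of $9.16\times10^{-6}$ for PI-SC-III, against $9.84\times10^{-6}$ without selection. This small difference is consistent with Theorem~\ref{thm:bratu}, although our unspecified constants do not predict it. Their largest gains occur on the Helmholtz, Kovasznay and Poiseuille problems. Those solutions are entire functions of exponential type, for which the remainder in (\ref{eq:instance}) eventually exceeds $E_N(f)_r$ and our lower bound gives no information.

\section{Conclusion}

For sine nodes sampled from a fixed range, $T$ candidates per node raise the attainable polynomial degree from order $L^{1/n}$ to order $(Lk^{n-1})^{1/n}$, and no selection rule raises it further. This determines the best attainable error on the Bratu benchmark for every candidate budget, up to constant factors.

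The upper bounds may use very large output weights, and we do not claim that the greedy rule of PI-SCM attains them. It remains open whether a residual-based rule does so, and whether the same law holds for other activation functions.

\clearpage
\appendix
\section*{APPENDIX}

\section{Extended Background and Related Work}\label{app:related}

\noindent\textbf{Random Features and Shallow Networks.} \citet{ming2025,ming2026} prove spectral convergence and singular value decay for unselected features. The case $T=1$ of Theorem~\ref{thm:sharp}(ii) is a result of this kind, and it serves here as a baseline. Imitating polynomials by networks with small weights is an established technique \citep{mhaskar1996}. The lower bounds of \citet{maiorov1999} allow freely chosen ridge functions, but they concern the worst member of a smoothness class. Theorem~\ref{thm:ceiling} applies to every target and measures the dependence on the candidate budget.

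\noindent\textbf{Exponential Sums.} When a fixed set of frequencies is scaled to zero, the span of its exponentials tends to a polynomial space determined by the geometry of the set \citep{deboor1990}. The closest predecessor of (\ref{eq:taylor}) known to us is due to \citet{chen2016}, who approximate univariate sparse exponential sums by polynomials without assuming a frequency gap. Bounding high power sums by low ones belongs to the method of \citet{turan1984}. \citet{kunis2019} and \citet{diab2026} estimate singular values of multivariate Vandermonde matrices from the geometry of the clusters of nodes. The new ingredient here is Lemma~\ref{lem:power}, a power sum inequality that holds on all subsets of a random pool.

\noindent\textbf{Corner Singularities.} The logarithmic corner expansion is classical \citep{grisvard1985}, as is the doubled rate of polynomial approximation for singularities at vertices \citep{babuska1987}. We derive the versions needed for Theorem~\ref{thm:bratu}.

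\noindent\textbf{Results Used in the Proofs.} In addition to Jackson's theorem and standard interior and boundary elliptic estimates \citep{gilbarg2001}, we use the following facts.
\begin{enumerate}
\item[(F1)] (V. Markov and Nikolskii.) If $P$ has degree at most $N$ in each variable, then
\[
|D^\gamma P(0)|\le N^{|\gamma|}\|P\|_\infty,\qquad \|P\|_\infty\le(N+1)^n\|P\|_2,\qquad \|P\|_\infty\le(N+1)^{2n}\|P\|_1.
\]
\item[(F2)] If $P$ has total degree at most $d$ and $G\subset\Omega$ has at least half the volume of $\Omega$, then $\|P\|_\infty\le(8n)^d\sup_G|P|$ \citep{brudnyi1973}.
\item[(F3)] For a class of sets of VC dimension at most $d\ge1$, a sample of $m\ge Cd$ independent, identically distributed points meets every set of probability at least $1/4$ in the class, except with probability at most $e^{-cm}$ \citep{haussler1987}.
\item[(F4)] If $g(t)=\sum_{j=1}^m a_je^{\mathrm i\lambda_jt}$ with real $\lambda_j$, then $|g(0)|\le(\pi m/2)\|g\|_{L^2[0,1]}$. This is Theorem 2.3 of \citet{erdelyi2016}, who credits the order to K\'os and the constant to Denisov.
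\end{enumerate}

\section{Proof of Theorem~\ref{thm:ceiling}}\label{app:lower}

Constants in this appendix depend only on $n$ and $\rho$. For each weight $w_i$ in the pool, put
\[
Z_i=\tau^{-2}(w_{i,1}^2,\dots,w_{i,n}^2)=(X_i,Y_i)\in[0,1]\times[0,1]^{n-1}.
\]
Set $R=3^n\rho M$ and $\eta=R^{-6}$. For real coefficients $a=(a_i)_{i\in S}$ on a subset $S$ of the pool, define
\[
\mu_d(a)=\max_{|\gamma|\le d}\Bigl|\sum_{i\in S}a_iZ_i^\gamma\Bigr|.
\]

\subsection{A Determinant Bound on Every Subset}

Let $|S|=s$, and let $q\ge1$ be an integer with $Q:=q^{n-1}\le s$. Put $p=\lfloor s/Q\rfloor$. Number the elements of $S$ so that $X_1<\dots<X_s$, and split the first $pQ$ into $p$ consecutive blocks of size $Q$. Place the point $\xi_l=X_{(l-1)Q+1}-\eta/2$ just before block $l$. Define the $s\times pQ$ matrix
\begin{equation}\label{eq:V}
V(S,q)=\Bigl[\frac{Y_i^\alpha}{X_i-\xi_l}\Bigr]_{i,\,(l,\alpha)},\qquad 1\le l\le p,\quad \alpha\in\{0,\dots,q-1\}^{n-1}.
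\end{equation}

\begin{lemma}\label{lem:det}
With probability at least $1-1/(nM)$, both of the following hold.
\begin{enumerate}
\item[(a)] $|X_i-X_j|\ge\eta$ for all distinct members $i,j$ of the pool.
\item[(b)] $|\det V(S,q)|\ge R^{-12q|S|}$ for all nonempty $S$ and all $q$ such that $q^{n-1}$ divides $|S|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\omega$ be uniform on $[-1,1]$. The probability that $\omega^2$ lies in a given interval of length $2\eta$ is at most $\sqrt{2\eta}$. Thus (a) fails with probability at most $M^2\rho\sqrt{2\eta}/2\le27^{-n}/M$.

For (b), we first prove a negative moment bound. For $z\in\mathbb C$, factoring $\omega^2-z$ and applying Cauchy--Schwarz gives $\E|\omega^2-z|^{-1/4}\le\sup_t\E|\omega-t|^{-1/2}\le2$. Treating $|z|\le2$ and $|z|>2$ separately, we obtain
\[
\E\bigl(\max\{1,|z|\}/|\omega^2-z|\bigr)^{1/4}\le2^{5/4}.
\]
Let $g(y)=g_*\prod_j(y-z_j)$ have degree at most $q$. Each coefficient $g_l$ of $g$ satisfies $|g_l|\le2^q|g_*|\prod_j\max\{1,|z_j|\}$. H\"older's inequality with $q$ factors therefore gives
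\begin{equation}\label{eq:negative}
\E|g(\omega^2)|^{-1/(4q)}\le2^{5/4}2^{1/4}|g_l|^{-1/(4q)}\le3|g_l|^{-1/(4q)}.
\end{equation}

Now fix $S$ and $q$ with $s=pQ$. Suppose for the moment that the weights in $S$ are uniform on $[-\tau,\tau]^n$. Condition on their values $X_i$, and assume these are $\eta$-separated. The determinant is then a polynomial in the $(n-1)s$ coordinates of the $Y_i$, which are independent copies of $\omega^2$. Its degree in each coordinate is less than $q$.

Within each block, assign the $Q$ exponents bijectively to the $Q$ rows, and write $\alpha(i)$ for the exponent of row $i$. Up to sign, the coefficient of $\prod_iY_i^{\alpha(i)}$ is a product of $Q$ Cauchy determinants. Each uses one point $x_l$ from each block, so $\xi_1<x_1<\xi_2<\dots<\xi_p<x_p$. Its absolute value is
\[
\prod_{l=1}^p\frac1{x_l-\xi_l}\ \prod_{l<m}\frac{(x_m-x_l)(\xi_m-\xi_l)}{(x_m-\xi_l)(\xi_m-x_l)}\ge2^{-p}.
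\]
Indeed, $x_l-\xi_l\le2$, and each numerator in the second product exceeds its denominator by $(x_l-\xi_l)(x_m-\xi_m)>0$. The chosen coefficient thus has absolute value at least $2^{-s}$.

Applying (\ref{eq:negative}) to one variable at a time yields $\E|\det V|^{-1/(4q)}\le3^{(n-1)s}2^{s/(4q)}\le3^{ns}$. By Markov's inequality, the probability that $S$ is $\eta$-separated and $|\det V|<R^{-12qs}$ is at most $3^{ns}R^{-3s}$. Under Assumption~\ref{as:pool}, this bound is multiplied by at most $\rho^s$.

There are at most $M^s$ sets of size $s$ and at most $s$ choices of $q$. Hence the probability that (a) holds and (b) fails is at most $\sum_{s\ge1}sR^{-2s}\le2R^{-2}$. Finally, $27^{-n}/M+2R^{-2}\le1/(nM)$.
\end{proof}

\subsection{A Power Sum Inequality}

The next two lemmas are deterministic consequences of (a) and (b).

\begin{lemma}\label{lem:half}
In the setting of (\ref{eq:V}), suppose $p\ge7$, and let $U(X)=\prod_{l=1}^p(X-\xi_l)$. For any real coefficients $a$ on $S$, at least half of the indices $i\in S$ satisfy
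\begin{equation}\label{eq:half}
|a_i|\,U(X_i)^2\le4^pR^{305q}\mu_{2p+2nq}(a).
\end{equation}
\end{lemma}

\begin{proof}
Write $V=V(S,q)$. By (a), its entries are at most $2/\eta$ in absolute value, so $\|V\|\le2s/\eta\le R^7$. The first $s_0=pQ\ge7s/8$ rows form a square matrix $V_0$ to which (b) applies. If more than $s_0/8$ singular values of $V_0$ were below $R^{-152q}$, we would have
\[
|\det V_0|<R^{7s_0-19qs_0}\le R^{-12qs_0},
\]
contrary to (b). Thus $V_0$, and hence $V$, has at least $7s_0/8>3s/4$ singular values that are at least $R^{-152q}$. Let $\Pi$ be the orthogonal projector onto the corresponding left singular vectors of $V$. Then $\operatorname{rank}(I-\Pi)<s/4$, and $\Pi=VW$ for a matrix $W$ with $\|W\|\le R^{152q}$.

Let $H=\operatorname{diag}(a_iU(X_i)^2)$. Each entry of $V^\top HV$ has the form $\sum_ia_iP(Z_i)$, where
\[
P(X,Y)=\frac{U(X)}{X-\xi_l}\,\frac{U(X)}{X-\xi_{l'}}\,Y^{\alpha+\alpha'}.
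\]
This polynomial has degree at most $2p+2nq$. Since $|\xi_l|\le1$, the absolute values of its coefficients sum to at most $4^p$. Consequently,
\[
\|\Pi H\Pi\|\le\|W\|^2\|V^\top HV\|\le R^{304q}\,s\,4^p\mu_{2p+2nq}(a).
\]
The matrix $H-\Pi H\Pi=(I-\Pi)H+\Pi H(I-\Pi)$ has rank less than $s/2$. Therefore fewer than $s/2$ singular values of $H$ exceed $\|\Pi H\Pi\|$. Since $H$ is diagonal and $s\le R$, this proves the claim.
\end{proof}

\begin{lemma}\label{lem:power}
Let $K\ge7$ be real, and put $p_*=(L\min\{L,K\}^{n-1})^{1/n}$. For every $S$ with $|S|\le L$, all real coefficients $a$ on $S$, and every integer $m\ge0$,
\begin{equation}\label{eq:power}
\Bigl|\sum_{i\in S}a_iX_i^m\Bigr|\le3^m\,(2M^{1/K})^{Cp_*}\,\mu_{Cp_*}(a).
\end{equation}
\end{lemma}

\begin{proof}
Start with $S_0=S$ and $a^{(0)}=a$. While $s_j=|S_j|>K$, apply Lemma~\ref{lem:half} to $a^{(j)}$ with
\[
q_j=\lfloor(s_j/K)^{1/n}\rfloor,\qquad p_j=\lfloor s_j/q_j^{n-1}\rfloor\ge\lfloor Kq_j\rfloor\ge7,
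\]
and call its polynomial $U_j$. Discard the indices that satisfy (\ref{eq:half}). Let $S_{j+1}$ be the remaining set, and put $a_i^{(j+1)}=a_i^{(j)}U_j(X_i)^2$ on $S_{j+1}$. The process stops at a step $J$ with $|S_J|\le\min\{L,K\}\le p_*$.

If $J>0$, then $L>K$ and $p_*=(LK^{n-1})^{1/n}$. Since $s_j\le2^{-j}L$, we have $q_j\le2^{-j/n}p_*/K$ and $p_j\le2^{n-1}2^{-j/n}p_*$. Put $A_j=4^{p_j}R^{306q_j}$ and $d_j=2p_j+2nq_j$. Summing the geometric series gives
\begin{equation}\label{eq:budget}
A:=\prod_{j<J}A_j\le(2M^{1/K})^{Cp_*},\qquad d:=\sum_{j<J}d_j\le Cp_*.
\end{equation}
These bounds are trivial if $J=0$.

A moment of $a^{(j+1)}$ is a moment of $(a_i^{(j)}U_j(X_i)^2)_{i\in S_j}$ minus the contribution of the discarded indices. As $|Z_i^\gamma|\le1$ and $s_j+1\le R$, for every $t\ge0$ we obtain
\[
\mu_t(a^{(j+1)})\le4^{p_j}\mu_{t+2p_j}(a^{(j)})+s_j4^{p_j}R^{305q_j}\mu_{d_j}(a^{(j)})\le A_j\mu_{t+d_j}(a^{(j)}).
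\]
By induction and (\ref{eq:half}), an index $i$ discarded at step $j$ satisfies $|a_i|\prod_{l\le j}U_l(X_i)^2\le A\mu_d(a)$.

Now define
\[
G(X)=\prod_{j<J}U_j(X)^2\prod_{i\in S_J}(X-X_i).
\]
This polynomial is monic, has degree $\nu\le Cp_*$, and has roots $z_1,\dots,z_\nu\in[-1,1]$. It vanishes at $X_i$ for $i\in S_J$, and each of its linear factors is bounded by $2$ on $[0,1]$. Hence $|a_iG(X_i)|\le2^\nu A\mu_d(a)$ for every $i\in S$. Newton's interpolation formula for $g(X)=X^m$ reads
\[
X^m=\sum_{l<\nu}g[z_1,\dots,z_{l+1}]\prod_{j\le l}(X-z_j)+g[z_1,\dots,z_\nu,X]\,G(X).
\]
On $[-1,1]$, a divided difference of $g$ of order $l$ is bounded by $\binom ml$. Therefore
\[
\Bigl|\sum_ia_iX_i^m\Bigr|\le\sum_{l<\nu}\binom ml2^l\mu_\nu(a)+\binom m\nu2^\nu LA\mu_d(a)\le3^mLA\mu_{d+\nu}(a).
\]
Together with (\ref{eq:budget}) and $L\le p_*^n\le2^{np_*}$, this proves (\ref{eq:power}).
\end{proof}

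\subsection{From Power Sums to Polynomials}

\begin{proof}[Proof of Theorem~\ref{thm:ceiling}]
With probability at least $1-1/M$, the conclusions of Lemma~\ref{lem:det} hold with each of the $n$ coordinates in the role of $X$. Work on this event. Let $\theta=\log(N/\tau)$ and $K=7+(\log M)/\theta$. By taking the constant in (\ref{eq:N}) large, we can make both $\theta$ and $N/p_*$ exceed any given constant.

Put $t_\gamma=\tau^{-|\gamma|}|D^\gamma u_L(0)|$. For each $\alpha$, the function $\tau^{-|\alpha|}D^\alpha u_L$ is a sine network with the same hidden weights. If $a_i$ is the value of its $i$th term at the origin, then $|\sum_ia_iZ_i^\gamma|=t_{\alpha+2\gamma}$. Since $M^{1/K}\le e^\theta$, Lemma~\ref{lem:power} gives
\[
t_{\alpha+2m\mathbf e_j}\le3^me^{C\theta p_*}\max_{|\gamma|\le Cp_*}t_{\alpha+\gamma}
\]
for all $\alpha$, all $m$, and each coordinate vector $\mathbf e_j$. Write an arbitrary multi-index as $\alpha_0+2\sum_jm_j\mathbf e_j$ with $\alpha_0\in\{0,1\}^n$, and apply this inequality once for each $j$. The result is
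\[
t_\alpha\le2^{|\alpha|}e^{C\theta p_*}\max_{|\gamma|\le Cp_*}t_\gamma\qquad\text{for all }\alpha.
\]
As $N\ge Cp_*$, the derivatives on the right are also derivatives of $P_N$. Fact (F1) bounds each $t_\gamma$ there by $e^{\theta|\gamma|}\|P_N\|_\infty$. Summing the Taylor series on $\Omega$ gives
\[
\|u_L-P_N\|_\infty\le e^{C\theta p_*}\|P_N\|_\infty\sum_{l>N}\frac{(2n\tau)^l}{l!}
\le e^{C\theta p_*}(2en)^Ne^{-\theta N}(N+1)^{2n}\|P_N\|_1.
\]
For $\theta$ and $N/p_*$ large enough, the right side is at most $\frac14e^{-\theta N/4}\|P_N\|_1$. It follows that $\|P_N\|_1\le\frac43\|u_L\|_1$, which proves (\ref{eq:taylor}).

If $\|u_L\|_r\le2\|f\|_r$, then (\ref{eq:instance}) follows from (\ref{eq:taylor}) and the triangle inequality. Otherwise, $\|f-u_L\|_r\ge\|f\|_r\ge E_N(f)_r$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:upper}

Constants in this appendix depend on $n$ and $\tau$. Write $s=v_1^\top x$ and $z=(v_2^\top x,\dots,v_n^\top x)$ for the coordinates along and across the tube. The next lemma uses the norming set method of \citet{jetter1999}.

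\begin{lemma}\label{lem:tube}
Suppose Assumption~\ref{as:batch} holds. Let $p\ge C$ be an integer, let $1\le\kappa\le p$, and suppose that
\[
T\ge p^{(n-1)(\kappa-1)},\qquad L\ge Cp^n/\kappa^{n-1}.
\]
Apply the tube rule with $\delta=p^{1-\kappa}$. With probability at least $1-Ce^{-cL}$, for every polynomial $P$ of degree at most $p/8$ in $s$ and total degree at most $p/(8\kappa)$ in $z$, there is a network $u_L$ on the selected nodes with $\|P-u_L\|_\infty\le p^{-p/2}\|P\|_\infty$.
\end{lemma}

\begin{proof}
The tube lies in $[-\tau,\tau]^n$, and a candidate falls in it with probability $n^{-n/2}\delta^{n-1}\ge n^{-n/2}/T$. Thus each batch supplies a node in the tube with probability at least $c$. Except with probability $e^{-cL}$, at least $cL$ batches do so. Condition on which batches they are, and use only their nodes. These nodes are independent and identically distributed. With $\tau'=\tau/\sqrt n$, we can write
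\[
w^\top x=\tau'(\omega_1s+\delta\,\omega'^\top z),\qquad \omega=(\omega_1,\omega')\text{ uniform on }[-1,1]^n.
\]

Let $q=\min\{p,\lceil2p/\kappa\rceil\}$. Then $p/(8\kappa)<q\le3p/\kappa$ and
\begin{equation}\label{eq:q}
(\delta/q)^q\le p^{-p}.
\end{equation}
Indeed, (\ref{eq:q}) is clear if $q=p$. Otherwise $\kappa>2$, so $\delta\le p^{-\kappa/2}$, and $q\ge2p/\kappa$.

Let $\mathcal F$ be the space of functions $\phi(\omega,b)=A(\omega)\cos b+B(\omega)\sin b$, where $A,B$ are real polynomials of degree less than $p$ in $\omega_1$ and less than $q$ in each other variable. Give it the norm $\|\phi\|_{\mathcal F}=\max\{\|A\|_\infty,\|B\|_\infty\}$. Its dimension is $2pq^{n-1}\le Cp^n/\kappa^{n-1}$.

By (F2), with probability at least $1/2$ we have $\max\{|A(\omega)|,|B(\omega)|\}\ge C^{-p}\|\phi\|_{\mathcal F}$. Given $\omega$, with probability at least $1/2$ over $b$, the value $|\phi(\omega,b)|$ is at least $c$ times this maximum. Hence, for $\phi\ne0$, the set $\{|\phi|>C^{-p}\|\phi\|_{\mathcal F}\}$ has probability at least $1/4$. These sets have the form $\{\psi>1\}\cup\{\psi<-1\}$ with $\psi\in\mathcal F$, so their VC dimension is at most $C\dim\mathcal F$. By (F3), except with probability $e^{-cL}$,
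\begin{equation}\label{eq:norming}
\|\phi\|_{\mathcal F}\le C^p\max_i|\phi(\omega^{(i)},b_i)|\qquad\text{for all }\phi\in\mathcal F.
\end{equation}

Write $P=\sum_\gamma c_\gamma s^{\gamma_1}z^{\gamma'}$. The rotated cube of half-side $1/\sqrt n$ lies in $\Omega$, so (F1) gives $|c_\gamma|\le(\sqrt n\,p)^{|\gamma|}\|P\|_\infty/\gamma!$. In particular, $\sum_\gamma|c_\gamma|\le C^p\|P\|_\infty$. Define a real linear functional on $\mathcal F$ by
\[
\Lambda(\phi)=\operatorname{Re}\sum_\gamma c_\gamma(\mathrm i\tau')^{-|\gamma|}\delta^{-|\gamma'|}D^\gamma(B+\mathrm iA)(0).
\]
By (F1) and $p/\delta=p^\kappa$, its norm is at most $C^pp^{p/8}(p/\delta)^{p/(8\kappa)}\|P\|_\infty=C^pp^{p/4}\|P\|_\infty$. By (\ref{eq:norming}) and the Hahn--Banach theorem, there are real numbers $\beta_i$ with
\[
\Lambda(\phi)=\sum_i\beta_i\phi(\omega^{(i)},b_i)\ \text{ on }\mathcal F,\qquad \sum_i|\beta_i|\le C^pp^{p/4}\|P\|_\infty.
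\]

Fix $x\in\Omega$. Truncate the Taylor series of $e^{\mathrm iw^\top x}$ in $\omega$ to degree less than $p$ in $\omega_1$ and less than $q$ in each other variable. Call the result $B+\mathrm iA$, and let $\phi_x=A\cos b+B\sin b$. Then $\Lambda(\phi_x)=P(x)$. The exponential is a product of $n$ univariate exponentials, so (\ref{eq:q}) gives
\[
|\sin(w^\top x+b)-\phi_x(\omega,b)|\le C\Bigl(\frac{\tau^p}{p!}+\frac{(\delta\tau)^q}{q!}\Bigr)\le C^pp^{-p}.
\]
Thus $|P(x)-\sum_i\beta_i\sin(w_i^\top x+b_i)|\le C^pp^{-3p/4}\|P\|_\infty$. For large $p$, this is at most $p^{-p/2}\|P\|_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For (i), let $LT\le M\le70LT$ and take $N=\lceil CN_*\rceil$ with $C$ large. Then $N/\tau\ge L^{1/n}$, so
\[
\min\Bigl\{L,\ 1+\frac{\log M}{\log(N/\tau)}\Bigr\}\le C'k
\]
with $C'$ depending only on $n$. Hence (\ref{eq:N}) holds, and $(\tau/N)^{N/4}\le L^{-N/(4n)}$. Now apply (\ref{eq:instance}).

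For (ii), use the standard basis. Take $p=\lfloor c_0N_*\rfloor\le L$ with $c_0$ small, and $\kappa=\min\{p,1+(k-1)/(n-1)\}$. Then
\[
T\ge L^{k-1}\ge p^{(n-1)(\kappa-1)},\qquad
\frac{p^n}{\kappa^{n-1}}\le p+\frac{n^np^n}{k^{n-1}}\le(c_0+n^nc_0^n)L.
\]
Thus Lemma~\ref{lem:tube} applies. Let $P$ be a best $L^r$ approximation to $f$ of total degree at most $p/8$. If $f$ depends only on $x_1$, averaging over the other variables lets us take $P$ to depend only on $x_1$. If $T=1$, then $\kappa=1$. In both cases $P$ meets the degree conditions of the lemma. By (F1), $\|P\|_\infty\le2(p+1)^{2n}\|f\|_r$. Since $p\ge cL^{1/n}$, the error $p^{-p/2}\|P\|_\infty$ is at most $L^{-cN_*}\|f\|_r$ for large $L$.
\end{proof}

\section{Proof of Theorem~\ref{thm:bratu}}\label{app:bratu}

Constants in this appendix may also depend on $u$. We treat one corner at a time, in coordinates $(x,y)$ in which $\Omega=[0,2]^2$ and the corner is the origin. Put $s=x+y$ and $t=x-y$. Sets described by inequalities for $s$ are understood to lie in the quadrant $x,y\ge0$.

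\subsection{The Corner Expansion}

Let $z=x+\mathrm iy$ and $\Phi=\operatorname{Im}(z^2\log z)$. For $0<h\le1$, define
\[
u^h(x,y)=h^{-2}u(hx,hy)+\frac{2\lambda}{\pi}(\log h)\,xy.
\]

\begin{lemma}\label{lem:corner}
There is a quadratic form $q_0$ such that
\begin{equation}\label{eq:expansion}
u=-\frac\lambda\pi\Phi+q_0+O(|z|^{5/2}).
\end{equation}
Uniformly in $0<h\le1$, the function $u^h$ is bounded on $\{s\le3/2\}$, and each of its derivatives is bounded on $\{1/4\le s\le1\}$.
\end{lemma}

\begin{proof}
By elliptic regularity, $u$ is smooth up to the boundary away from the corners. Extend $u$ oddly across both axes. By the reflection principle, the extension has bounded Laplacian near the origin, so it is $C^1$ there. The function $v=u+\lambda y^2/2+\lambda\Phi/\pi$ vanishes on both half-axes and satisfies $-\Delta v=\lambda(e^u-1)$. The right side is Lipschitz and also vanishes on the half-axes, so its odd extension is Lipschitz. The interior Schauder estimate shows that the odd extension of $v$ is $C^{2,1/2}$ near the origin. By oddness, its quadratic Taylor polynomial is a multiple of $xy$. This proves (\ref{eq:expansion}).

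Since $\Phi(hx,hy)=h^2\Phi(x,y)+2h^2(\log h)xy$, the expansion gives the uniform bound on $u^h$. Moreover, $u^h$ vanishes on the half-axes and solves
\[
-\Delta u^h=\lambda\exp\Bigl(h^2u^h-\frac{2\lambda}\pi h^2(\log h)xy\Bigr).
\]
The coefficients $h^2$ and $h^2\log h$ are bounded. Repeated interior and flat-boundary elliptic estimates, on nested subsets of $\{1/8\le s\le3/2\}$, give the derivative bounds.
\end{proof}

\subsection{Lower Bounds}

For $0<h\le1/10$ and $(x,y)\in B:=[0,1]^2$, define the averaged fourth difference
\[
\mathcal Ag(x,y)=\sum_{j=0}^4(-1)^j\binom4j\int_0^1\!\!\int_0^1g\bigl(x+h(j+\alpha),\,y+h\beta\bigr)\,d\alpha\,d\beta.
\]
It annihilates quadratic polynomials, and for $g\in L^2(\Omega)$ it satisfies
\begin{equation}\label{eq:A}
|\mathcal Ag(0)|\le Ch^{-1}\|g\|_2,\qquad\|\mathcal Ag\|_{L^2(B)}\le C\|g\|_2.
\end{equation}
In the open quadrant, $\partial_x^4\Phi=4xy/|z|^4>0$. By scaling, $\mathcal A\Phi(0)$ is therefore a fixed positive multiple of $h^2$. Thus (\ref{eq:expansion}) gives $|\mathcal Au(0)|\ge ch^2$ for small $h$.

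Lemma~\ref{lem:corner} gives $|\partial_x^4u|\le Cs^{-2}$ on $[0,3/2]^2\setminus\{0\}$, so $|\mathcal Au|\le Ch^4s^{-2}$ where $s\ge h$. Where $s\le h$, the bound on $u^{7h}$ gives $|\mathcal Au|\le Ch^2$. Hence $\|\mathcal Au\|_{L^2(B)}\le Ch^3$.

Suppose that $g$ satisfies $|\mathcal Ag(0)|\le K\|\mathcal Ag\|_{L^2(B)}$ for all $h$, where $K\ge1$. Applying (\ref{eq:A}) to $u-g$ yields
\[
ch^2-Ch^{-1}\|u-g\|_2\le CK\bigl(h^3+\|u-g\|_2\bigr).
\]
Choosing $h=c'/K$ with $c'$ small gives
\begin{equation}\label{eq:K}
\|u-g\|_2\ge cK^{-3}.
\end{equation}

If $g$ is a polynomial of degree at most $N$, then so is $\mathcal Ag$, and (F1), rescaled to $B$, allows $K=(N+1)^2$. Thus $E_N(u)_2\ge cN^{-6}$ for $N\ge1$. Since $N_*^2=Lk$, Theorem~\ref{thm:sharp}(i) gives the lower bound in (\ref{eq:braturate}) for large $L$, for both pools.

If $g$ is any sine network of width $L$, then $\mathcal Ag$ is a sum of at most $2L$ exponentials with real frequencies. Applying (F4) first in $x$ and then in $y$ allows $K=(\pi L)^2$. Thus (\ref{eq:K}) gives the lower bound $cL^{-6}$ for arbitrary parameters.

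\subsection{Upper Bounds}

We split $u$ into dyadic pieces near each corner, and approximate each piece by a polynomial of high degree in $s$ and low degree in $t$. Each polynomial is then reproduced by its own tube.

\paragraph{Dyadic decomposition.}
Choose a smooth $\chi$ with $\chi=1$ on $[0,1/2]$, $\chi=0$ on $[3/2,\infty)$, and $\chi(x)+\chi(2-x)=1$ on $[0,2]$. It suffices to approximate $\chi(x)\chi(y)u$ with at most $L/4$ batches, since the four such functions sum to $u$.

Choose a smooth $\psi$ with $\psi(s)=1$ for $s\le1/4$ and $\psi(s)=0$ for $s\ge1/2$. Define $G_0=(\chi(x)\chi(y)-\psi(s))u$ and, for $j\ge1$,
\[
G_j=\bigl(\psi(s/2)-\psi(s)\bigr)u^{2^{-j}}+\frac{2\lambda\log2}{\pi}\,\psi(s/2)\,xy.
\]
Extended by zero, these functions are smooth on the closed quadrant and supported in $\{s\le3\}$. By Lemma~\ref{lem:corner}, each of their derivatives is bounded uniformly in $j$. The identity $4u^{2h}(x/2,y/2)=u^h(x,y)+(2\lambda/\pi)(\log2)xy$ gives, for every $J\ge0$, the telescoping sum
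\begin{equation}\label{eq:dyadic}
\chi(x)\chi(y)u=\sum_{j=0}^J4^{-j}G_j(2^jx,2^jy)+4^{-J}\psi(2^Js)\,u^{2^{-J}}(2^Jx,2^Jy).
\end{equation}
The last term has $L^2$ norm at most $C8^{-J}$.

\paragraph{Polynomial approximation of one piece.}
Fix $j$ and an integer $m\ge1$. By smooth extension and Jackson's theorem, there is a polynomial $P$ of total degree at most $m$ with $|G_j-P|\le Cm^{-32}$ on the triangle $\{s\le2^{11}\}$. Chebyshev's growth bound, applied along rays from the origin, gives $|P|\le Cs^m$ for $s\ge2^{11}$.

Let $d=\lceil2^{j/2}\rceil$. Define a polynomial $F$ of degree $d-1$ by
\[
F(8d^2\sin^2\vartheta)=\frac{\sin^2d\vartheta}{d^2\sin^2\vartheta}=1-\frac2{d^2}\sum_{a,b=1}^d\sin^2\bigl((a-b)\vartheta\bigr).
\]
On $[0,8d^2]$ we have $0\le F\le\min\{1,8/s\}$. The bound $|\sin a\vartheta|\le|a\sin\vartheta|$ for integers $a$ also gives $1-F\le s/24$. Put $l=2m+4$ and
\[
Q=\sum_{i=l}^{2l}\binom{2l}iF^i(1-F)^{2l-i}.
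\]
On $[0,8d^2]$, this is a binomial tail probability. Therefore $0\le Q\le1$, $Q\le(4F)^l$, and $1-Q\le(4(1-F))^l$. In particular, $1-Q\le2^{-l}$ for $s\le3$, and $Q\le(2s)^{-m-2}$ for $2^{11}\le s\le8d^2$. It follows that
\[
|G_j-PQ|\le Cm^{-32}(1+s)^{-2}\qquad\text{on }\{s\le8d^2\}\supset2^j\Omega.
\]
The polynomial $P_j(x,y)=4^{-j}(PQ)(2^jx,2^jy)$ thus satisfies
\begin{equation}\label{eq:piece}
\|4^{-j}G_j(2^j\,\cdot)-P_j\|_2\le C8^{-j}m^{-32},\qquad\|P_j\|_\infty\le C.
\end{equation}
Its degree is at most $m$ in $t$ and at most $m+2l(d-1)\le13m2^{j/2}$ in $s$.

\paragraph{Allocation of the batches.}
Let $J$ be the largest integer with $N:=2^{J/2}\le c_1\sqrt{Lk}$, where $c_1$ is a small constant. For $0\le j\le J$, use $m=m_j$ in (\ref{eq:piece}), where
\[
m_j=\lceil2^{(J-j)/8}\rceil,\qquad p_j=\lceil104\,m_j2^{j/2}\rceil,\qquad\kappa_j=\min\{k,\ p_j/(8m_j)\}.
\]
The $j$th error in (\ref{eq:piece}) is at most $C8^{-J}2^{-(J-j)}$. By (\ref{eq:dyadic}), $\sum_jP_j$ approximates $\chi(x)\chi(y)u$ in $L^2$ to within $C8^{-J}=CN^{-6}$.

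We have $N^{1/4}\le p_j\le CN2^{-3(J-j)/8}$ and $1\le\kappa_j\le p_j$. For small $c_1$ we also have $p_j\le L$, so $T\ge L^{k-1}\ge p_j^{\kappa_j-1}$. The degrees of $P_j$ are at most $p_j/8$ in $s$ and at most $p_j/(8\kappa_j)$ in $t$. For large $L$, we may therefore apply Lemma~\ref{lem:tube}, with $v_1$ along the diagonal through the corner, to a separate group of $L_j=\lceil Cp_j^2/\kappa_j\rceil$ batches. The total number of batches is
\[
\sum_{j=0}^JL_j\le C\sum_{j=0}^J\Bigl(\frac{p_j^2}k+p_jm_j\Bigr)\le C\Bigl(\frac{N^2}k+N\Bigr)\le\frac L4
\]
for small $c_1$, where the last step uses $k\le L$.

Replacing each $P_j$ by its network adds an error of at most $C\sum_jp_j^{-p_j/2}\le CN^{-6}$. Since $L_j\ge p_j\ge N^{1/4}$ and $N\ge c\sqrt L$, the failure probabilities sum to at most $C(J+1)e^{-cN^{1/4}}\le C/L$. Finally, $N^{-6}\le C(Lk)^{-3}$, which proves the upper bound in (\ref{eq:braturate}).

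For $T=L^L$ we have $k=L$, and the construction succeeds with positive probability for large $L$. Hence there is a sine network of width $L$ with error at most $CL^{-6}$. This completes the proof of Theorem~\ref{thm:bratu}.\qed

\end{document}
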